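# Skewed Labels Drive the Internal Feature of Rank-One LoRA to the Inverse Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Hayou, Ghosh and Yu compared the two standard initializations of LoRA over a fixed number of steps. At width $n$, Init[A] tolerates a learning rate of order $n^{-1/2}$, but its internal feature $Z_A$ then grows to order $\sqrt n$. Init[B] needs a smaller rate and keeps $Z_A$ bounded. We construct an example in which this internal stability does not survive long training.

The example has one input, a rank-one adapter, an absolute-value output, squared loss, and random labels with a skewed two-point law. Training uses Adam with constant learning rates $\eta_A,\eta_B$, small enough that the first steps change the output by at most a small constant. We prove that, with high probability, $Z_A$ settles at order $1/\eta_B$ under both initializations, for rates that are at least inverse-polynomial in $n$. It stays there for a superpolynomial number of steps. The output remains bounded, but its updates stay of constant order however small these rates are. In particular, Init[B] with a shared rate of order $1/n$ reaches $Z_A=\Theta(n)$, and no shared rate in this range improves on the order $\sqrt n$ attained by Init[A]. For SignSGD with Init[A], the result holds at every rank.

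## 1 Introduction

Low Rank Adaptation (LoRA) [2] finetunes a pretrained layer by adding a trainable product $BA$ of two thin matrices. To start from the pretrained model, one factor is random and the other is zero. The scheme is called Init[A] or Init[B] according to which factor is random.

Hayou, Ghosh and Yu [1] showed that this choice matters at large width $n$. With Init[A], the largest stable learning rate has order $n^{-1/2}$. At this rate the intermediate feature $Z_A=A\underline Z$ has order $\sqrt n$, which they call *internal instability*. With Init[B], the largest stable rate has order $n^{-1}$ and $Z_A$ stays bounded, but $B$ hardly moves. Their analysis suggests that internal stability can be obtained by changing the initialization or by lowering the learning rate.

These results keep the number of steps fixed as $n$ grows. We ask whether that restriction can be removed, and give an example where it cannot. In the example both remedies eventually fail, and lowering the learning rate makes the internal feature larger.

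**Related Work.** The scaling analysis of [1] builds on LoRA+ [3]. It has been extended to nonzero initializations [4], to growing rank [5], and to weight shrinkage [6]. These works track exponents of $n$ one step at a time. Liao and Yu [7] allow horizons $o(\sqrt n)$, under assumptions on how the updates accumulate. We derive two-sided bounds from the Adam recursion itself, for up to $\exp(cn^{1/5})$ steps.

The bias of Adam [8] under asymmetric noise is known. Reddi et al. [9] used it to construct convex counterexamples. Dereich et al. [10] proved that, on quadratic problems with two-point data, Adam converges to the minimizer only if the data are symmetric. Our example uses this effect. The new point is that the two LoRA factors are biased by different amounts, and the disagreement makes one grow while the other shrinks.

Gradient noise is also known to move SGD along symmetries of the loss [11], and to move Adam along manifolds of minimizers [12, 13]. The drift found in [13] includes a term coupling the noise to the second-moment estimate. Those analyses of Adam are local to the manifold. Ours starts at initialization and is uniform in the width.

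**Contributions.** All results concern the task of Section 3.1. Unless stated otherwise, they assume rank one and small first steps (Assumption 1).

1. Under either initialization, $|Z_A|$ settles at order $1/\eta_B$ (Theorem 1). The size of the output updates then has order one, whatever the learning rates.
2. With Init[B] and a shared rate of order $1/n$, internal stability lasts $\Omega(n)$ steps. After $O(n\sqrt{\log n})$ steps, $|Z_A|$ has order $n$ (Corollary 1).
3. For shared, at least inverse-polynomial rates, the order $\sqrt n$ found in [1] is the best possible over long horizons (Corollary 2).
4. Theorem 1 holds at every rank for SignSGD with Init[A] (Proposition 1).

| Initialization and shared rate | $Z_A$ at fixed $t$ [1] | $Z_A$ in the long run, in our example |
|---|---|---|
| Init[A], $\eta\asymp n^{-1/2}$ | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |
| Init[A], $\eta\asymp n^{-1}$ | $\Theta(1)$ | $\Theta(n)$ |
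| Init[B], $\eta\asymp n^{-1}$ | $\Theta(1)$ | $\Theta(n)$ |

## 2 Setup and Definitions

A LoRA layer maps its input $\underline Z\in\mathbb R^n$ to $\bar Z=W^*\underline Z+BA\underline Z$. The matrix $W^*$ is frozen, while $A\in\mathbb R^{r\times n}$ and $B\in\mathbb R^{n\times r}$ are trained. We set the LoRA multiplier to one.

**Notation.** For $v\in\mathbb R^n$, let $\langle v\rangle=n^{-1}\sum_i v_i$ and $\|v\|=\langle v^2\rangle^{1/2}$. Products, absolute values and positive parts of vectors are taken entrywise. We write $\operatorname{sgn}(u)=1$ for $u\ge0$ and $\operatorname{sgn}(u)=-1$ otherwise.

### 2.1 Initialization and Optimizer

We allow any positive initialization variance.

- **Init[A]:** $B_0=0$, and $A_0$ has i.i.d. $\mathcal N(0,\sigma_A^2)$ entries. The standard choice is $\sigma_A^2=1/n$.
- **Init[B]:** $A_0=0$, and $B_0$ has i.i.d. $\mathcal N(0,\sigma_B^2)$ entries. The standard choice at rank one is $\sigma_B^2=1$.

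For a scalar gradient sequence $g=(g_0,g_1,\dots)$, bias-corrected Adam uses

$$
m_t(g)=\frac{\sum_{k=0}^t\beta_1^k g_{t-k}}{\sum_{k=0}^t\beta_1^k},\qquad
\nu_t(g)^2=\frac{\sum_{k=0}^t\beta_2^k g_{t-k}^2}{\sum_{k=0}^t\beta_2^k},\qquad
\psi_t(g)=\frac{m_t(g)}{\nu_t(g)},
$$

with $0/0=0$. Each entry of $A$ moves by $-\eta_A\psi_t$, and each entry of $B$ by $-\eta_B\psi_t$, computed from its own gradients. The rates are positive constants. There is no weight decay and no offset in the denominator.

We call $(\beta_1,\beta_2)$ *admissible* if $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$, or if $\beta_1=\beta_2=0$. The first case includes the default $(0.9,0.999)$. The second is SignSGD.

### 2.2 LoRA Features

**Definition 1** (following [1, 3]). The LoRA features at step $t$ are $Z_A^t=A_t\underline Z$ and $Z_B^t=B_tZ_A^t$. With $\Delta$ denoting the change from step $t-1$ to step $t$, the output update splits as

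$$
\Delta Z_B^t=\underbrace{B_{t-1}\Delta Z_A^t}_{\delta_t^1}+\underbrace{\Delta B_t\,Z_A^{t-1}}_{\delta_t^2}+\underbrace{\Delta B_t\,\Delta Z_A^t}_{\delta_t^3}.
$$

Thus $\delta^1_t$ measures the contribution of training $A$, and $\delta^2_t$ that of training $B$.

## 3 LoRA Finetuning Dynamics over Long Horizons

### 3.1 The Finetuning Task

As in [1], there is one trainable LoRA layer and one input. We take $\underline Z\in\{-1,1\}^n$ and $W^*\underline Z=0$. Unlike in [1], the labels are random.

Fix $p\in(0,1/2)$. The labels $y_{t,i}$ are independent over steps and coordinates, and independent of the initialization, with

$$
\mathbb P(y_{t,i}=2)=p,\qquad \mathbb P(y_{t,i}=1)=1-p.
$$

Their mean is $\mu=1+p$. The loss at step $t$ is

$$
\mathcal L_t=\tfrac12\sum_{i=1}^n\big(|\bar Z_i|-y_{t,i}\big)^2,
$$

and the derivative of $|u|$ is taken to be $\operatorname{sgn}(u)$. The absolute value, which is a sum of two ReLUs, lets a rank-one adapter fit the mean whatever the signs of $B_0$.

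**Assumption 1 (small first steps).** For a small constant $\varepsilon>0$,

$$
\lambda:=n\eta_A\eta_B\le\varepsilon .
$$

In addition, $\eta_B|Z_A^0|\le\varepsilon$ under Init[A], and $n\eta_A\sigma_B\le\varepsilon$ under Init[B].

These quantities are the initial scales of $\delta^3$, $\delta^2$ and $\delta^1$. For the standard variances and a shared rate, the assumption gives the stable ranges of [1], $\eta\lesssim n^{-1/2}$ and $\eta\lesssim n^{-1}$, with a small prefactor.

### 3.2 Recursive Formulas

Adam is invariant under opposite rescalings of the two factors and their rates (see [14]). This leaves $\lambda$ as the only learning-rate parameter.

**Lemma 1.** Let $r=1$, $x_t=\eta_BZ_A^t$ and $w_t=B_t/\eta_B$. Then $Z_B^t=x_tw_t$, and

$$
x_{t+1}=x_t-\lambda\psi_t(G),\qquad w_{t+1,i}=w_{t,i}-\psi_t(g_i).
$$

Here $G$ and $g_i$ are the sequences $G_t=\langle w_t\,d\bar Z^t\rangle$ and $g_{t,i}=x_t\,d\bar Z_i^t$, where $d\bar Z^t=Z_B^t-y_t\operatorname{sgn}(Z_B^t)$.

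The mechanism is easiest to see for SignSGD. Each coordinate of $B$ sees one label at a time, so it pulls its output towards the median $1$. The gradient of $A$ averages $n$ labels, so $A$ pulls the output towards the mean $1+p$. Between these values, $A$ keeps raising the output and $B$ keeps lowering it. The product changes little, while $Z_A$ grows and $B$ shrinks to the size of its own steps.

### 3.3 The internal feature settles at the inverse learning rate

**Theorem 1.** Fix $p\in(0,1/2)$ and admissible $(\beta_1,\beta_2)$. There are constants $\varepsilon,c,C>0$, depending only on these, with the following property. Train a rank-one adapter on the task of Section 3.1, from Init[A] or Init[B], under Assumption 1. Set

$$
t_*=C\left(\frac1{n\eta_A\eta_B}+\frac{\max_i|B_{0,i}|}{\eta_B}\right).
$$

For every $T\ge1$, the following hold with probability at least $1-CT\exp(-cn^{1/5})$. Under Init[A], the probability is conditional on $A_0$, with $Z_A^0\neq0$.

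1. **Output stability.** For all $t\le T$, we have $\|Z_B^t\|\le C$ and $|Z_A^t|\le C/\eta_B$.
2. **Internal growth.** For all $t_*\le t\le T$, we have $|Z_A^t|\ge c/\eta_B$.
3. **Persistent updates.** For all $t_*<t<T$, we have $\|\delta_t^1\|\le C\lambda$, whereas
$$
\max_{s\in\{t,t+1\}}\|\delta_s^2\|\ge c,\qquad \max_{s\in\{t,t+1\}}\|\Delta Z_B^s\|\ge c .
$$

All proofs are in Appendix A.

At a fixed step, the analysis of [1] gives $Z_A$ of order $\max(1,n\eta_A)$ for the standard variances. The long-run order is $1/\eta_B$. It does not depend on $\eta_A$, on the variance, or on which factor was random.

The third statement concerns the output, so rescaling the factors cannot remove it. If $A$ were frozen at its Init[A] value, each update would have size $O(\eta_B|Z_A^0|)$. Training $A$ as well eventually raises this to a constant.

Order $1/\lambda$ steps are necessary, since $x_t$ moves by $O(\lambda)$ per step. Under Assumption 1, $t_*=O(\sqrt{\log n}/\lambda)$ with probability tending to one.

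### 3.4 Init[B] is internally stable only for a limited time

**Corollary 1.** In the setting of Theorem 1, use Init[B] with $\sigma_B=1$ and $\eta_A=\eta_B=c_0/n$, for fixed $c_0\in(0,\varepsilon]$. There are $c',C'>0$ such that, with probability tending to one:

- $|Z_A^t|=O(1)$ for all $t\le c'n$;
- $|Z_A^t|=\Theta(n)$ for all $C'n\sqrt{\log n}\le t\le\exp(c'n^{1/5})$.

Thus the internal stability of Init[B] extends from fixed $t$ to order $n$ steps, and this horizon is optimal up to $\sqrt{\log n}$.

The roles of the factors also reverse. At fixed $t$, [1] finds $\delta^1=\Theta(1)$ and $\delta^2=\Theta(1/n)$. In the second range above, $\delta^1=O(1/n)$, and $\delta^2$ has order one at least every second step.

### 3.5 A lower bound on internal instability

**Corollary 2.** Consider the task and optimizer of Theorem 1 at rank one. Use any initialization variance and a shared rate $\eta\ge n^{-k}$, with $k\ge1$ fixed. Under Init[B], assume also that $n\eta\sigma_B\le\varepsilon$. Then, with probability tending to one,

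$$
\max_{t\le n^{2k}}|Z_A^t|\ge c\sqrt n .
$$

Conversely, take the standard Init[A] with $\eta=c_0/\sqrt n$, for fixed $c_0\in(0,\sqrt\varepsilon]$. With probability tending to one, $|Z_A^t|=O(\sqrt n)$ for all $t\le\exp(c'n^{1/5})$.

The configuration that [1] identifies as internally unstable therefore has the smallest long-run order of $Z_A$ among these choices. Separate rates can do better. Within Theorem 1, the long-run value of $Z_A$ is bounded exactly when $\eta_B=\Omega(1)$, as in the LoRA+ scaling [3].

### 3.6 Higher rank and linear outputs

**Proposition 1.**

(a) For SignSGD with Init[A], Theorem 1 holds at every rank $r$. In its statement and in Assumption 1, replace $|Z_A|$ by $\sum_{j=1}^r|Z_{A,j}|$ and $n\eta_A\eta_B$ by $rn\eta_A\eta_B$.

(b) In the setting of Theorem 1 with Init[A], remove the absolute value from the loss. For $T\ge t_*$, we still have $\max_{t\le t_*}|Z_A^t|\ge c/\eta_B$, with the stated probability.

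Part (b) shows that the growth also occurs in ordinary least squares.

## 4 Conclusion and Limitations

The fixed-step restriction in [1] is essential. On a task with skewed labels, rank-one LoRA loses the distinction between its two initializations, and its internal feature settles at order $1/\eta_B$.

This is a worst-case example with one input and constant rates. We do not estimate how the constants behave as $\beta_2\to1$ or $p\to1/2$. We make no claim about the size of the effect in language models, or about test loss. Init[B] with $\eta=c_0/n$ and large $c_0$ is not covered. At higher rank, we treat only SignSGD with Init[A], and the other cases remain open.

## Appendix A. Theory and Proofs

The lower bound uses two moving barriers. We keep $x_t$ above an increasing sequence $a_t$, and keep $|w_t|$ essentially below $\theta/a_t$, for a suitable $\theta<\mu$. Each barrier enforces the other.

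Constants $c,C$ depend only on $(p,\beta_1,\beta_2)$ and may change between lines. A parameter $\rho\in(0,1)$ is taken sufficiently small in terms of these. In Sections A.1–A.6, no constant depends on $\rho$ except the time $t_0$. The constant $\varepsilon$ is chosen last.

### A.1 Preliminaries

**Proof of Lemma 1.** The map $\psi_t$ is odd and invariant under positive scaling. The gradient of $B_i$ is $g_{t,i}/\eta_B$, and that of $A_j$ is $n\eta_BG_t\underline Z_j$. Hence $A_j$ moves by $-\eta_A\underline Z_j\psi_t(G)$, and $Z_A$ moves by $-n\eta_A\psi_t(G)$. ∎

The weight of lag $k$ in $m_t$ lies between $(1-\beta_1)\beta_1^k$ and $\beta_1^k$. The same holds for $\nu_t^2$ with $\beta_2$. By Cauchy–Schwarz, $|m_t|\le K\nu_t$ for a constant $K\ge1$. Since $m_t$ is linear and $\nu_t$ is a seminorm,

$$
|\psi_t(g)|\le K,\qquad |\psi_t(g)-\psi_t(g')|\le 2K\,\frac{\nu_t(g-g')}{\nu_t(g')}. \tag{1}
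$$

Also, $m_t$ is a convex combination of $m_{t-1}$ and $g_t$, with weight at least $1-\beta_1$ on $g_t$. Likewise, $\nu_t^2$ is a convex combination of $\nu_{t-1}^2$ and $g_t^2$, with weight at least $1-\beta_2$ on $g_t^2$. If $\beta_2>0$, then $\nu_t\ge c\,\nu_{t-1}$.

**Lemma 2.** For every $D\ge1$ there are an integer $k(D)$ and $c(D)\in(0,1]$ with the following property. Suppose that $g_t\ge\sigma>0$ and $|g_{t-k}|\le D\sigma(1+k)^3$ for all $k\le t$. Suppose also that one of the following holds:

(a) $g_{t-k}\ge0$ for all $k\le\min(t,k(D))$;

(b) for some $s<t$, we have $m_s(g)\ge0$ and $g_{s+1},\dots,g_t\ge0$.

Then $\psi_t(g)\ge c(D)$.

*Proof.* We have $\nu_t\le CD\sigma$. Choose $k(D)$ so that $D\sum_{k>k(D)}\beta_1^k(1+k)^3\le(1-\beta_1)/2$. In both cases $m_t\ge(1-\beta_1)\sigma/2$. ∎

Write $\ell_t=\langle|w_t|\rangle$ and $N_t=\|w_t\|$. Each changes by at most $K$ per step. Under Init[B], we work on the event

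$$
\sigma_B/2\le\langle|B_0|\rangle\le\sigma_B,\qquad \|B_0\|\le2\langle|B_0|\rangle, \tag{E1}
$$

which has probability at least $1-Ce^{-cn}$.

The map $(x,w)\mapsto(-x,-w)$ preserves the dynamics. We use it to fix the initial signs.

- Under Init[A], assume $x_0>0$. Then $G_0=0$, $x_1=x_0$ and $w_1=(1,\dots,1)$.
- Under Init[B], $G_0\ne0$ almost surely, so assume $G_0<0$. Then $g_{0,i}=0$, $x_1=\lambda$ and $w_1=w_0$.

In both cases,

$$
x_0N_0=0,\quad x_0\le\varepsilon,\quad \lambda N_0\le2\varepsilon,\quad N_1\le2\ell_1,\quad -2\ell_0\le G_0\le0 .
$$

Whenever $x_t>0$,

$$
g_{t,i}=x_t\big(x_tw_{t,i}-y_{t,i}\operatorname{sgn}w_{t,i}\big),\qquad G_t=x_tN_t^2-\langle|w_t|y_t\rangle. \tag{2}
$$

The first formula also holds when $x_t=0$.

### A.2 The first steps

Set $t_0=1+\lceil 8K/((1-\beta_1)\rho)\rceil$.

**Lemma 3.** For $1\le t\le t_0$, the sequence $x_t$ is positive and nondecreasing, and

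$$
x_t\le\rho,\qquad x_tN_t\le\rho,\qquad G_t\le0,\qquad N_t\le C\ell_t .
$$

Moreover, $x_{t_0}\ge x_0+K\lambda/\rho$ and $\ell_{t_0}\ge1$.

*Proof.* Up to time $t_0$, we have $|x_t|\le\bar x:=x_0+K\lambda t_0$ and $|w_t|\le\bar w:=|w_0|+Kt_0$. Both $\bar x$ and $\bar x\|\bar w\|$ are at most $Ct_0^2\varepsilon$. By Markov's inequality, all but a fraction $Ct_0^4\varepsilon^2$ of the coordinates satisfy $\bar x\bar w_i\le1/2$.

We argue by induction on $t$. For such a coordinate, $-\operatorname{sgn}(w_{1,i})g_{s,i}$ lies in $[0,2x_t]$ for $s\le t$, and is at least $x_t/2$ at $s=t$. So $w_{t,i}$ keeps its sign, and its magnitude increases by at least $(1-\beta_1)/4$. For small $\varepsilon$, this gives

$$
\ell_{t+1}\ge\ell_t+(1-\beta_1)/8 .
$$

Together with $N_1\le2\ell_1$, it maintains $N_t\le8K\ell_t/(1-\beta_1)$.

By (2), $G_t\le x_tN_t^2-\ell_t\le-\ell_t/2$. All earlier $G_s$ lie in $[-2\ell_t,0]$. Hence $x_{t+1}\ge x_t+(1-\beta_1)\lambda/4$. Summing these increments proves the last two claims. ∎

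Let $(a_t)_{t\ge t_0}$ be a nondecreasing sequence with $a_{t_0}=x_0+K\lambda/\rho$ and $a_t\le\rho$. We choose it in Section A.5.

Call $t\ge t_0$ **regular** if $x_s\ge a_s$ for all $t_0\le s\le t$. By Lemma 3, $t_0$ is regular. At a regular time, all earlier $x_s$ are nonnegative and, for every $k\le t$,

$$
|x_{t-k}-x_t|\le K\lambda k\le\rho k\,x_t,\qquad |w_{t-k,i}-w_{t,i}|\le Kk. \tag{3}
$$

### A.3 The size and spread of the weights

**Lemma 4.** There is a constant $U$ such that $x_tN_t\le U(1+x_t)$ at all regular times and all $t\le t_0$.

*Proof.* Lemma 3 covers $t\le t_0$. Let $s$ and $s+1$ be regular.

First suppose that $x_{s+1}>x_s$, so that $m_s(G)<0$. We have $G_s\ge x_sN_s^2-2N_s$ and $G_{s-k}\ge-2(N_s+Kk)$. Therefore

$$
(1-\beta_1)x_sN_s^2\le2N_s+C .
$$

It follows that $N_s\le C(1+1/x_s)$. Since $x_{s+1}\le2x_s$, we get

$$
N_{s+1}\le C(1+1/x_{s+1}). \tag{4}
$$

Next, consider a coordinate with $w_{s,i}\ge L(1+1/x_s)$, for a large constant $L\ge K$. By (2) and (3),

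$$
g_{s,i}\ge(L-2)x_s(1+x_s),\qquad g_{s-k,i}\ge-Cx_s(1+x_s)(1+k)^3 .
$$

Hence $m_s(g_i)>0$ for large $L$, and $|w_{s+1,i}|\le|w_{s,i}|$. The same argument applies to negative coordinates.

Define

$$
E_s=\big\|\big(|w_s|-L(1+1/x_s)-K\big)_+\big\| .
$$

If $x_{s+1}\le x_s$, the preceding paragraph gives $E_{s+1}\le E_s$. Otherwise (4) applies. By induction, $E_s\le C(1+1/x_s)$, which proves the lemma. ∎

**Lemma 5.** There are constants $\rho_1,c_B,\Lambda>0$ such that, if $\rho\le\rho_1$, the following hold at every regular time $t$.

(a) If $x_t\le\rho_1$ and $x_t|w_{t,i}|\le1/2$, then $w_{t,i}$ keeps its sign and $|w_{t+1,i}|\ge|w_{t,i}|+c_B$.

(b) If $x_t\le\rho_1/2$, then $\ell_t\ge1$ and $N_t\le\Lambda\ell_t$.

*Proof.* (a) Let $\sigma=\operatorname{sgn}w_{t,i}$ and $\tilde g=-\sigma g_i$. Then $\tilde g_t\ge x_t/2$. For $\rho_1\le1$, (3) gives

$$
x_{t-k}|w_{t-k,i}|\le(1+\rho k)(1/2+K\rho_1k),\qquad |\tilde g_{t-k}|\le3Kx_t(1+k)^3 .
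$$

Choose $\rho_1$ so that the first bound is at most $1$ for $k\le k(6K)$. In this window, $\tilde g_s\ge0$ whenever $\operatorname{sgn}w_{s,i}=\sigma$.

If the sign is constant in the window, apply Lemma 2(a). Otherwise, let $s$ be the last time in the window with the opposite sign. Step $s$ moved the coordinate in direction $\sigma$, so $m_s(\tilde g)>0$, and Lemma 2(b) applies. In both cases we may take $c_B=c(6K)$.

(b) Put $f=c_B/(2(K+c_B))$, and decrease $\rho_1$ so that $f/(2\rho_1)\ge K+1$. At each regular time $s$, one of three cases occurs.

1. $x_s\le\rho_1$, and at most $fn$ coordinates have $x_s|w_{s,i}|>1/2$. By (a), $\ell_{s+1}\ge\ell_s+c_B/2$.
2. $x_s\le\rho_1$, and more than $fn$ coordinates do. Then $\ell_s\ge f/(2x_s)\ge K+1$. Lemma 4 gives $N_s\le4U\ell_s/f$.
3. $x_s>\rho_1$. Lemma 4 gives $N_s\le2U/\rho_1$.

Both $N_s$ and $\ell_s$ change by at most $K$ per step. Starting from Lemma 3, these cases give $N_s\le C(\ell_s+1)$ by induction.

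In the first two cases, $\ell_{s+1}\ge\min(\ell_s+c_B/2,1)$. If $x_t\le\rho_1/2$ and $\varepsilon$ is small, then $x_s\le\rho_1$ during the preceding $\lceil2/c_B\rceil$ steps. This gives $\ell_t\ge1$. If that window reaches $t_0$, use $\ell_{t_0}\ge1$ instead. The bound on $N_t$ follows. ∎

### A.4 The bias of the updates to B

**Lemma 6.** There are $\theta\in(1,\mu)$, $\zeta>0$, an integer $k_1$, and a function $\Xi$ on $\{1,2\}^{k_1}$ with the following property. The variables

$$
\Xi_{t,i}=\Xi(y_{t,i},\dots,y_{t-k_1+1,i})
$$

satisfy $\mathbb E\,\Xi_{t,i}\ge3\zeta$. For small $\rho$, at every regular time,

$$
|w_{t,i}|\ge\theta/a_t\quad\Longrightarrow\quad |w_{t+1,i}|\le|w_{t,i}|-\Xi_{t,i}.
$$

*Proof.* We treat $w_{t,i}>0$, since the negative case is symmetric. We have $u:=x_tw_{t,i}\ge\theta$. Also $w_{t,i}\ge1/\rho>K$, so the next step cannot change the sign. It suffices to prove $\psi_t(g_i)\ge\Xi_{t,i}$.

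For SignSGD, take any $\theta\in(1,\mu)$ and $\Xi_{t,i}=\operatorname{sgn}(\theta-y_{t,i})$. Its mean is $1-2p>0$. From now on, assume $\beta_2>0$.

*Step 1: the mean update at the optimum is positive.* For an i.i.d. label sequence $(Y_k)_{k\ge0}$, define

$$
F(\theta)=\frac{\sum_{k\ge0}(1-\beta_1)\beta_1^k(\theta-Y_k)}{\big(\sum_{k\ge0}(1-\beta_2)\beta_2^k(\theta-Y_k)^2\big)^{1/2}} .
$$

For $q>0$ and $R\ge0$, the variable $X=\mu-Y_k$ satisfies

$$
\mathbb E\frac{X}{\sqrt{qX^2+R}}
=p(1-p)\left(\frac1{\sqrt{qp^2+R}}-\frac1{\sqrt{q(1-p)^2+R}}\right)>0 .
$$

Applying this to each term of the numerator, conditionally on the other labels, gives $\mathbb EF(\mu)>0$. By dominated convergence, there is $\theta\in(1,\mu)$ with $\mathbb EF(\theta)=:6\zeta>0$.

*Step 2: truncation.* Let $\hat F$ be the Adam update computed from only the last $k_1$ terms of $\theta-y_i$. These terms have magnitude between $\theta-1$ and $1$. So for large $k_1$, uniformly in the labels and in $t\ge k_1$,

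$$
|\psi_t(\theta-y_i)-\hat F|\le\zeta/2,\qquad \mathbb E\hat F\ge5\zeta,\qquad 2Kp^{k_1}\le\zeta .
$$

We have $t\ge t_0\ge k_1$ for small $\rho$.

Set $\Xi=-K$ if the last $k_1$ labels all equal $2$, and $\Xi=\hat F-\zeta$ otherwise. Then $\mathbb E\,\Xi\ge3\zeta$. In the first case, the required inequality follows from (1). Assume from now on that one of these labels equals $1$.

*Step 3: freezing the weights.* By (3), the ratios $x_{t-k}/x_t$ and $w_{t-k,i}/w_{t,i}$ differ from $1$ by at most $K\rho k$. The sign of $w_{t-k,i}$ can differ from that of $w_{t,i}$ only if $K\rho k\ge1$. Thus (2) gives

$$
\big|g_{t-k,i}/x_t-(u-y_{t-k,i})\big|\le C\rho(1+k)^3u .
$$

The recent label equal to $1$ ensures $\nu_t(u-y_i)\ge c(u-1)\ge c'u$. By (1), for small $\rho$,

$$
\psi_t(g_i)\ge\psi_t(u-y_i)-\zeta/2 .
$$

*Step 4: comparison with $\theta$.* Let $m$ and $m'$ be the means of $y_i-1\in\{0,1\}$ under the weights of $m_t$ and $\nu_t^2$. Note that $m'<1$. With $v=u-1$,

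$$
\psi_t(u-y_i)=H(v):=\frac{v-m}{\sqrt{v^2-2vm'+m'}} .
$$

The derivative of $H$ has the sign of

$$
vm(1-m')+(1-v)m'(1-m).
$$

This expression is affine in $v$ and nonnegative on $[0,1]$. So $H$ is first nondecreasing and then, possibly, decreasing to its limit $1$.

For $v\le1/2$, the denominator of $H$ is at least $v$. Since $\theta-1<1/2$, we get $H(\theta-1)\le1$. Therefore $H(v)\ge H(\theta-1)$ for all $v\ge\theta-1$.

Combining Steps 2–4 gives $\psi_t(g_i)\ge\hat F-\zeta=\Xi_{t,i}$. ∎

### A.5 The lower bound

Define

$$
\theta'=(\theta+\mu)/2,\qquad d=\mu-\theta',\qquad \theta(1+2\kappa)=\theta',
$$

so that $0<\kappa<1/4$. Following Lindley's formula for a queue [15], put

$$
Q_{t,i}=\max_{t_0\le s\le t}\ \sum_{j=s}^{t-1}(2\zeta-\Xi_{j,i})\ge0 .
$$

We require the following at all times up to $T$, with $t\ge t_0$ in (E2):

$$
\|Q_t\|\le C, \tag{E2}
$$

$$
\langle|w_t|(y_t-\mu)\rangle\ge-\frac{d}{4\Lambda}N_t, \tag{E3}
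$$

$$
S_t:=\{i:\ \big||Z_{B,i}^t|-y_{t,i}\big|\ge1/2\}\ \text{ has at least } pn/2 \text{ elements.} \tag{E4}
$$

These events are unaffected by the sign normalization in Section A.1.

Conditionally on the past, Hoeffding's inequality bounds the failure probabilities of (E3) and (E4) by $e^{-cn}$ per step. For (E4), note that at least one of the two label values is at distance $1/2$ or more from any given number.

For (E2), a sum of $L\ge1$ consecutive terms $2\zeta-\Xi_{j,i}$ has mean at most $-\zeta L$. It depends on fewer than $L+k_1$ independent labels, each of which affects it by at most $C$. By McDiarmid's inequality, it exceeds $b\ge0$ with probability at most $e^{-c(b+L)}$. Summing over $L$ gives

$$
\mathbb P(Q_{t,i}>b)\le Ce^{-cb}.
$$

The $Q_{t,i}$ are independent over $i$. Truncate them at $n^{1/5}$ and apply Hoeffding's inequality to their squares. This shows that (E2) fails with probability at most $C\exp(-cn^{1/5})$ per step.

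Thus (E1)–(E4) hold with the probability in Theorem 1. The rest of its proof is deterministic.

We now choose the barrier. Let

$$
t_1=t_0+\big\lceil(\max_i|w_{0,i}|+Kt_0)/\zeta\big\rceil .
$$

Keep $a_t=a_{t_0}$ until time $t_1$, and afterwards set

$$
a_{t+1}=a_t+\min\{c_A\lambda,\ \zeta a_t^2/2,\ \rho-a_t\}. \tag{5}
$$

The constant $c_A\le1$ is specified in the next proof. Put $h_t=\theta/a_t$. Then $h_t\ge1/\rho$ and $0\le h_t-h_{t+1}\le\zeta$.

**Lemma 7.** Every $t\in[t_0,T]$ is regular.

*Proof.* Assume that $t<T$ is regular. We show that $x_{t+1}\ge a_{t+1}$.

*Step 1: the barrier for $w$.* Fix $i$ and write $\omega_s=|w_{s,i}|-h_s$. If $\omega_s<0$, then $\omega_{s+1}\le K+\zeta$. If $\omega_s\ge0$ and $s$ is regular, Lemma 6 gives

$$
\omega_{s+1}\le\omega_s-\zeta+(2\zeta-\Xi_{s,i}).
$$

Sum this over the current run of nonnegative values. For $t_0\le s\le t$, we obtain

$$
\omega_s\le K+\zeta+Q_{s,i}+\big(|w_{t_0,i}|-\zeta(s-t_0)\big)_+ .
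$$

The last term vanishes for $s\ge t_1$. Before $t_1$, its norm is at most $N_{t_0}\le\rho/x_{t_0}\le\rho h_s$. With (E2) and $h_s\ge1/\rho$, this yields

$$
\|(|w_s|-h_s)_+\|\le C\rho h_s. \tag{6}
$$

*Step 2: the barrier for $x$.* Recall that $K\lambda\le\rho a_t$. If $x_t>(1+\kappa)a_t$ and $\rho\le\kappa/2$, then

$$
x_{t+1}\ge(1+\kappa-\rho)a_t\ge a_t+K\lambda\ge a_{t+1}.
$$

Suppose instead that $x_t\le(1+\kappa)a_t$. For small $\rho$, Lemma 5(b) applies at time $t$. Together with Lemma 4 and (3), it gives

$$
|G_{t-k}|\le x_{t-k}N_{t-k}^2+2N_{t-k}\le D\,\frac{d\ell_t}{2}(1+k)^3,
$$

for a constant $D$ independent of $\rho$ and of the barrier. Set $c_A=c(D)$.

Consider $s\in[t-k(D),t]$. If $s<t_0$, then $G_s\le0$ by Section A.1 and Lemma 3.

If $s\ge t_0$, use that both $x$ and $a$ change by at most $K\lambda\le\rho a_s$ per step. For small $\rho$, this gives $x_s\le(1+2\kappa)a_s$. Hence $x_sh_s\le\theta'$ and $x_s\le\rho_1/2$. By Cauchy–Schwarz, (6) and Lemma 5(b),

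$$
x_sN_s^2\le x_sh_s\ell_s+x_sN_s\|(|w_s|-h_s)_+\|\le(\theta'+C\rho)\ell_s .
$$

By (E3), $\langle|w_s|y_s\rangle\ge(\mu-d/4)\ell_s$. So (2) gives $G_s\le-d\ell_s/2$ for small $\rho$.

Lemma 2(a), applied to $-G$, now gives $x_{t+1}\ge x_t+c_A\lambda\ge a_{t+1}$. ∎

Under (5), going from level $a$ to $\min(2a,\rho)$ takes at most $C(a/\lambda+1/a)$ steps. Sum over the dyadic levels between $K\lambda/\rho$ and $\rho$. The barrier reaches $\rho$ by a time

$$
t_2\le t_1+C/\lambda. \tag{7}
$$

### A.6 The upper bound

For $i\in S_t$, we have $|g_{t,i}|\ge x_t/2$. The recursion for $m_t$ then implies

$$
\max\{|m_{t-1}(g_i)|,|m_t(g_i)|\}\ge(1-\beta_1)x_t/4. \tag{8}
$$

**Lemma 8.** There is a constant $M$ such that $x_t\le M+1$ for all $t\le T$.

*Proof.* Let $M\ge1$ be large. The constants $c,C$ in this proof do not depend on $M$.

Suppose that $\tau\le T$ is the first time with $x_\tau>M+1$. Let $I$ consist of the $\lfloor1/(K\lambda)\rfloor$ times preceding $\tau$. On $I$, we have $M\le x_t\le M+1$, and $N_t\le2U$ by Lemma 4.

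*SignSGD.* Take $t=\tau-2$. Every coordinate in $S_t$ moves by $1$, so $N_t+N_{t+1}\ge\sqrt{p/2}$. For large $M$, we get

$$
G_s\ge N_s(x_sN_s-2)>0
$$

for at least one $s\in\{t,t+1\}$. Hence $x_\tau\le x_{\tau-2}$, a contradiction.

*The case $\beta_2>0$.* We first bound $\nu_t(G)$ from below. Suppose that $t-1,t,t+1\in I$ and $i\in S_t$. By (8), $|m_s(g_i)|\ge cM$ for some $s\in\{t-1,t\}$.

If $\nu_s(g_i)\le M^{3/2}$, then coordinate $i$ moves by at least $cM^{-1/2}$ at step $s$. At one of the times $s,s+1$, its magnitude is at least half of that. By (2), its gradient then has magnitude at least $cM^{3/2}$, for large $M$. So in either case,

$$
\nu_{t+1}(g_i)\ge cM^{3/2}.
$$

By (E4), the average over $i$ of $\nu_{t+1}(g_i)^2$ is at least $cM^3$.

For $s\ge1$, let $e_s=x_s|w_s|-y_s$. Then $x_sG_s=\langle e_s^2+y_se_s\rangle\ge\|e_s\|^2/2-2$. Therefore, for $s<\tau$,

$$
\frac1n\sum_i g_{s,i}^2=x_s^2\|e_s\|^2\le2(M+1)^3|G_s|+4(M+1)^2 .
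$$

The final bound also holds at $s=0$. Averaging with the weights of $\nu_{t+1}^2$ gives $\nu_{t+1}(G)\ge c_1$ for large $M$, with $c_1>0$ independent of $M$.

On $I$, we also have $|G_{t-k}|\le CM(1+k)^2$. So throughout the second half of $I$,

$$
c_1\le\nu_t(G)\le CM. \tag{9}
$$

Next, $|w|(x|w|-y)\ge-1/x$ for $y\le2$. Hence $G_s\ge-1/M$ on $I$. For $t$ in the second half of $I$, times before $I$ contribute at most $1/M$ in absolute value to $m_t(G)$, provided $\varepsilon$ is small. It follows that

$$
\psi_t(G)\ge(1-\beta_1)\frac{(G_t)_+}{\nu_t(G)}-\frac{2}{c_1M}. \tag{10}
$$

If $G_t^2\le\nu_t(G)^2/2$, the recursion for $\nu_t$ gives

$$
\nu_t(G)^2\le\tfrac{1+\beta_2}{2}\,\nu_{t-1}(G)^2 .
$$

By (9), this cannot happen at all of the $J=\lceil C\log M\rceil$ times preceding $\tau$, which lie in the second half of $I$ for small $\varepsilon$. At one of these times,

$$
|G_t|>\nu_t(G)/\sqrt2\ge c_1/\sqrt2>1/M,
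$$

so $G_t$ is positive. Summing (10), we obtain

$$
\sum_{t=\tau-J}^{\tau-1}\psi_t(G)\ge\frac{1-\beta_1}{\sqrt2}-\frac{2J}{c_1M}>0
$$

for large $M$. Thus $x_\tau<x_{\tau-J}\le M+1$, a contradiction. ∎

### A.7 Proof of Theorem 1

Fix $\rho$ and $M$. Constants may now depend on them, but not on $\varepsilon$.

Statement 1 follows from Lemmas 3, 4, 7 and 8. Statement 2 follows from Lemma 7 and (7), after choosing the constant in $t_*$ so that $t_*\ge t_2+1$.

For statement 3, let $t_*<t<T$. At times $t-1$ and $t$, we have $\rho\le x\le M+1$, and $N\le C$ by Lemma 4. Since $x$ moves by at most $K\lambda$ per step,

$$
\|\delta_s^1\|+\|\delta_s^3\|\le C\lambda\qquad\text{for }s\in\{t,t+1\}.
$$

Statement 1 gives $n^{-1}\sum_i g_{s,i}^2\le C$ for all $s\le T$. By Markov's inequality and (E4), at least $pn/4$ coordinates of $S_t$ satisfy

$$
\nu_{t-1}(g_i)+\nu_t(g_i)\le C .
$$

By (8), each of them moves by at least $c$ in one of the two steps from $t-1$ to $t+1$. Since $\delta_s^2=x_{s-1}(w_s-w_{s-1})$, we conclude that

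$$
\max_{s\in\{t,t+1\}}\|\delta_s^2\|\ge c .
$$

For small $\varepsilon$, the same bound holds for $\Delta Z_B^s$, with a smaller constant. ∎

### A.8 Proofs of the corollaries and of Proposition 1

**Corollary 1.** Assumption 1 holds for large $n$. By (E1),

$$
\langle|B_t|\rangle\ge\tfrac12-K\eta_Bt\ge\tfrac14\qquad\text{for }t\le\frac1{4K\eta_B}.
$$

Since $|Z_A^t|\langle|B_t|\rangle\le\|Z_B^t\|\le C$, the first claim follows.

With probability tending to one, $\max_i|B_{0,i}|\le2\sqrt{\log n}$. Then $t_*=O(n\sqrt{\log n})$, and Theorem 1 gives the second claim. ∎

**Corollary 2.** We distinguish three cases.

1. Suppose that $n\eta^2>\varepsilon$. Under Init[B], $|Z_A^1|=n\eta$. Under Init[A], $G_0=0$ and $G_1\ne0$ almost surely, so
$$
|Z_A^2-Z_A^1|=n\eta\,\frac{\sqrt{1+\beta_2}}{1+\beta_1}\ge\frac{n\eta}2 .
$$
In both cases, some $|Z_A^t|$ with $t\le2$ is at least $\sqrt{\varepsilon n}/4$.
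2. Suppose that $n\eta^2\le\varepsilon$ and $\eta|Z_A^0|>\varepsilon$. Then $|Z_A^0|>\varepsilon/\eta\ge\sqrt{\varepsilon n}$.
3. Otherwise Assumption 1 holds. With probability tending to one, $t_*=O(\sqrt{\log n}/\lambda)=o(n^{2k})$. Theorem 1 gives $|Z_A^t|\ge c/\eta\ge c\sqrt n$ at $t=\lceil t_*\rceil$.

For the converse, $Z_A^0$ is a standard Gaussian. So Assumption 1 holds with probability tending to one, and statement 1 of Theorem 1 applies. ∎

**Proposition 1.** (a) Let $\sigma\in\{-1,1\}^r$ be the sign vector of $Z_A^0$, whose entries are almost surely nonzero. Run the recursion of Lemma 1 with

$$
x_0=\eta_B\sum_j|Z_{A,j}^0|,\qquad w_0=0,\qquad \lambda=rn\eta_A\eta_B .
$$

We claim that, as long as $x_t\ge x_0$, the rank-$r$ trajectory is

$$
B_t=\eta_Bw_t\sigma^\top,\qquad Z_A^t=Z_A^0+\frac{x_t-x_0}{r\eta_B}\,\sigma .
$$

Indeed, these formulas give $Z_B^t=x_tw_t$, and $Z_A^t$ has sign vector $\sigma$. The gradient of $B_{ij}$ has the sign of $\sigma_jg_{t,i}$. The gradient of $Z_{A,j}$ has the sign of $\sigma_jG_t$. So a SignSGD step preserves the formulas.

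Lemmas 3 and 7 give $x_t\ge x_0$ up to time $T$. Finally, $\sum_j|Z_{A,j}^t|=x_t/\eta_B$, and the three terms $\delta_t^1,\delta_t^2,\delta_t^3$ agree with those of the rank-one recursion.

(b) Under Init[A], $w_0=0$. So every coordinate satisfies $\bar x\bar w_i\le1/2$ in Lemma 3, and stays positive from time $1$ to time $t_0$.

Afterwards, while $x_t\le\rho_1$, a coordinate either increases by Lemma 5(a) or exceeds $1/(2\rho_1)>K$. It therefore stays positive. Until $x_t$ first exceeds $\rho_1$, the losses with and without the absolute value produce the same trajectory.

Since $\rho\le\rho_1$, and the barrier reaches $\rho$ before $t_*$, both trajectories reach $x_t\ge\rho$ by time $t_*$. ∎
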